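# The Limits of Learning Variable Partitions over Normed Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a function of $n$ variables with values in a normed Abelian group. The cost of a partition $(X_1,\dots,X_k)$ of the variables is the distance from $F$ to the nearest sum $F_1(X_1)+\dots+F_k(X_k)$. Bogdanov and Wang approximate the least cost within a factor $O(kn^2)$ given query access to $F$, and leave open whether so large a factor is necessary. For every fixed $k$ we determine the best factor over general groups: with polynomially many queries it is $\sqrt{n/\log n}$, up to a factor $O((\log\log n)^2)$. More precisely:

1. Factor $\alpha$ requires $2^{\Omega((n-k)/\alpha^2)}$ adaptive queries, even for vector-valued functions under the max norm and with unlimited computation.
2. Over every normed group, factor $O((\sqrt{nk/t}+k)\log^2 t)$ with additive error $\varepsilon$ is achievable in time $2^{O(t)}\mathrm{poly}(n/\varepsilon)$, for every $t\ge 2$. In particular, factor $O(\sqrt{nk})$ is achievable in polynomial time.
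3. If the norm is given by an oracle and $k\le n/2$, polynomial-time algorithms lose a factor $\Omega(\sqrt{n/\log n}+k)$ even when group elements have $O(n^2)$ bits.

## 1 Introduction

A function that splits into a sum over disjoint groups of variables can be studied one group at a time. When no exact split exists, one looks for the most nearly exact one. Bogdanov and Wang [BW20] introduced this problem for functions given by an oracle, motivated by advantage functions in reinforcement learning.

Their first algorithm estimates a dependence score for each pair of variables and cuts the weakest dependencies. It loses a factor of $O(kn^2)$. They instantiate it for the Hamming metric and for $p$-norms, but the analysis holds over every normed Abelian group [BW20, Section 4]. This generality is useful. For instance, if one partition of the control variables must serve all states of a system, then $F$ is a vector indexed by states, and the max norm measures its worst error.

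Bogdanov and Wang leave open whether a loss of this order can be avoided. Their NP-hardness result for bipartitions excludes only a purely additive error. For real functions under the 2-norm, they show that no multiplicative loss is needed when $k=2$.

**Our contributions.** We show that a polynomial loss is unavoidable over general groups. For fixed $k$ we find the nearly exact trade-off between this loss and the number of queries.

Let $G$ be an Abelian group with norm $|\cdot|$. For $F\colon\Sigma^n\to G$ let $\|F\|=\mathbb E|F(x)|$ under a product measure. The cost of a partition of the variables into nonempty sets is
$$\delta(X_1,\dots,X_k)=\inf_{F_1,\dots,F_k}\|F-F_1(X_1)-\dots-F_k(X_k)\|,$$
and $\delta_k(F)$ is the least cost of a $k$-partition. We always assume $|F(x)|\le1$. An algorithm *achieves factor $\alpha$* if, with probability at least $2/3$, it outputs a $k$-partition of cost at most $\alpha(\delta_k(F)+\varepsilon)$. Below, $c>0$ is a small absolute constant.

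**Theorem 1.** *Let $k\ge2$, $1\le\alpha\le c\sqrt{n-k}$ and $\varepsilon=1/(1000\alpha)$. There is a dimension $m$ such that any algorithm achieving factor $\alpha$ for functions $F\colon\{0,1\}^n\to\mathbb R^m$, under the uniform measure and the max norm, makes at least $2^{c(n-k)/\alpha^2}$ queries.*

The algorithm in Theorem 1 may be adaptive and computationally unbounded, and each query reveals the entire vector $F(x)$. Our second result shows that the bound is nearly tight.

**Theorem 2.** *For every integer $t\ge2$ there is an algorithm that achieves factor $O((\sqrt{nk/t}+k)\log^2t)$ over every normed Abelian group in time $2^{O(t)}\mathrm{poly}(n/\varepsilon)$.*

Taking $t=2$ improves $O(kn^2)$ to $O(\sqrt{nk})$, at the price of a larger polynomial running time. Now fix $k$, let $\varepsilon=1/n$, and let $n^C\le Q\le 2^n$ for a large constant $C$. By the two theorems, the best factor achievable with $Q$ queries lies between
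$$\Omega\big(\sqrt{n/\log Q}\big)\qquad\text{and}\qquad O\big(\sqrt{n/\log Q}\cdot(\log\log Q)^2\big).$$

The dimension in Theorem 1 is doubly exponential. Long answers are not needed against algorithms that treat the norm as a black box, as those of [BW20, Section 4] and Theorem 2 do. For such algorithms the additive term $k$ is also necessary.

**Theorem 3.** *Let $2\le k\le n/2$, $\alpha\ge1$ and $\varepsilon=1/(1000\alpha)$. Suppose an algorithm achieves factor $\alpha$ for functions $F\colon\{0,1\}^n\to\mathbb Z_2^{O(n^2)}$ under every norm, given oracle access to the norm. Then the number of norm evaluations it makes is at least*

1. *$2^{cn/\alpha^2}$ if $\alpha\le c\sqrt{n/\log n}$;*
2. *$2^{cn}$ if $\alpha\le ck$.*

In this model the factor $O(\sqrt{nk})$ is therefore optimal up to a constant when $\Omega(n)\le k\le n/2$. For intermediate $k$, a gap remains between $\sqrt{n/\log n}+k$ and about $\sqrt{nk}$. Our lower bounds make no claim about the Hamming metric or scalar $p$-norms.

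| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $X,Y,R\subseteq[n]$ | sets of variables | $\delta(\mathcal P)$ | cost of a partition |
| $x,x',y,z$ | assignments | $\sigma(X,Y)$ | dependence score |

**Ideas and techniques.** For Theorem 1 we hide a random bipartition $(R,\overline R)$. A typical pair of inputs disagrees about equally often inside and outside $R$. We use this to build a metric that roughly measures Hamming distance inside $R$, yet on typical pairs is exactly independent of $R$. The coordinates of $F$ are made from Lipschitz functions for such metrics.

Hiding distances is not enough, because the algorithm sees the coordinates themselves. The main ingredient is a random Lipschitz function with full support whose law on any set of points depends only on the distances among those points (Claim 7).

For Theorem 2, fix a block $v$ of variables inside one part of the optimal partition. The score $\sigma(v,T)$ is nearly determined by the intersection of $T$ with that part. If the score grows by much more than $\sqrt{n/t}$ times the noise level, it has a level set of measure $2^{-O(t)}$ whose relative entropy comes mostly from that part. The chain rule then gives a distribution on blocks that rarely leaves the part. From these distributions, a linear program identifies two blocks that are safe to merge.

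**Relation to other learning and optimization problems.** The dependence score comes from the direct sum test of David et al. [DDG+17]; see also Dinur and Golubev [DG19]. Bogdanov and Prakriya [BP21] test *exact* $k$-partitionability under the Hamming metric with $O((n-k)(\log n+1/\varepsilon)+1/\varepsilon)$ adaptive queries. We know of no published improvement to the factor $O(kn^2)$ over general groups, and of no earlier superconstant lower bound on the factor for bipartitions.

Hiding a random set behind an oracle that ignores it on typical queries is a standard method. It gives lower bounds of order about $\sqrt n$ for constrained submodular problems (Svitkina and Fleischer [SF11]) and for $s$-$t$ cuts with submodular costs (Jegelka and Bilmes [JB14]). The closest precedent is the learning of approximately modular functions, where the loss is $\tilde\Theta(\sqrt n)$ (Chierichetti et al. [CDDK15]; see also [FFT17]). Our metrics follow this method. In those problems a query returns a single number, so nothing like Claim 7 is needed.

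Claim 7 uses McShane's extension formula [McS34], and is similar in spirit to Solecki's theorem on extending partial isometries [Sol05]. The choice of a level set in Claim 12 is a form of region growing [LR99]. Claim 11 adapts the entropy method for random walks [BDKY15].

## 2 Definitions and conventions

A norm on $G$ is a nonnegative function satisfying $|0|=0$, $|-g|=|g|$ and $|g+h|\le|g|+|h|$. The Hamming metric is the case where $|g|=1$ for all $g\ne0$. The alphabet $\Sigma$ is finite and $0<\varepsilon\le1$. Sampling an input, querying $F$, a group operation and a norm evaluation each take one step. We write $\log$ for $\log_2$.

Let $x,x'$ be independent random inputs. Write $x^T$ for $x$ with its coordinates in $T$ replaced by those of $x'$. For disjoint $X,Y\subseteq[n]$, the dependence score of [BW20] is $\sigma(X,Y)=\mathbb E|D_F(X,Y)|$, where
$$D_F(X,Y)=F(x)-F(x^X)-F(x^Y)+F(x^{X\cup Y}).$$
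Note that $0\le\sigma\le4$ and $D_F(X,\emptyset)=0$.

## 3 Scoring a partition

We need a mild extension of the completeness and soundness of the score [BW20, Section 3].

**Claim 4.** *Let $\mathcal P=(X_1,\dots,X_k)$ be a partition.*

*(a) Let $R$ be a part of $\mathcal P$ and $X\subseteq R$. If $Y,Y'$ are disjoint from $X$ and $Y\cap R=Y'\cap R$, then $|\sigma(X,Y)-\sigma(X,Y')|\le4\delta(\mathcal P)$. In particular, $\sigma(X,Y)\le4\delta(\mathcal P)$ when $Y\cap R=\emptyset$.*

*(b) $\delta(\mathcal P)\le\sum_{i<k}\sigma(X_i,X_{i+1}\cup\dots\cup X_k)\le4\sum_{i<k}\sigma(X_i,\overline{X_i})$.*

*Proof.* (a) The difference $D_F(X,Y)-D_F(X,Y')$ equals
$$F(x^{Y'})-F(x^Y)-F(x^{X\cup Y'})+F(x^{X\cup Y}).$$
This vanishes for functions of the variables in $R$, and also for functions of the variables outside $R$. We may therefore replace $F$ by $F-\sum F_i(X_i)$. Each of the four arguments has the input distribution, so the triangle inequality gives the bound.

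(b) The sum of $D_F(X_i,X_{i+1}\cup\dots\cup X_k)$ over $i<k$ telescopes to
$$F(x')-\sum_{i\le k}F(x^{X_i})+(k-1)F(x).$$
For fixed $x$, this is the error at $x'$ of a decomposition along $\mathcal P$. Fixing the best $x$ proves the first inequality. Together with (a), its case $k=2$ gives $\sigma(X,Y)\le4\delta(X,\overline X)\le4\sigma(X,\overline X)$. This proves the second. ∎

## 4 Hardness of partitioning under the max norm

For $R\subseteq[n]$, we call $R$ and $\overline R$ the *sides*. We write $R(i)$ for the side that contains $i$.

**Proposition 5.** *For all integers $n\ge2$ and $H\ge4$ there are $m\le2^{2^{O(nH)}}$ and random functions $F_0$ and $F_R$ (for $R\subseteq[n]$) from $\{0,1\}^n$ to $[0,1]^m$ with the following properties.*

1. *If both sides are nonempty, $F_R$ satisfies $\delta(R,\overline R)\le6/H$.*
2. *With probability at least $0.99$, $F_R$ satisfies $\sigma(\{i\},Y)\ge|Y\cap R(i)|/(4n)$ for all $i$ and $Y\not\ni i$. The same holds for $F_0$ with the bound $|Y|/(8n)$.*
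3. *Let $R$ be uniformly random, and let a deterministic algorithm make $Q$ queries. Then the pair ($R$, transcript on $F_R$) is within statistical distance $Q^2e^{-2n/H^2}$ of the independent pair ($R$, transcript on $F_0$).*

We first derive the theorem from the proposition.

*Proof of Theorem 1.* Apply the proposition with $H=\lceil1000\alpha\rceil$ to $n'=n-k+2$ *active* variables and a uniformly random $R$. Add $k-2$ variables that the function ignores. By averaging, we may assume the algorithm is deterministic.

Except with probability $0.01+2e^{-n'/8}$, property 2 holds and both sides have size at least $n'/4$. Assume this. The two sides and the $k-2$ ignored singletons form a partition of cost at most $6/H$. A successful output therefore costs at most $\alpha(6/H+\varepsilon)\le0.007$.

Every $k$-partition $\mathcal P$ divides the active variables into at least two classes. If these classes are not exactly the two sides, then some side $S$ meets two parts. Choose a part $X$ with $0<|X\cap S|\le|S|/2$, and choose $i\in X\cap S$. By Claim 4(a) and property 2,
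$$\delta(\mathcal P)\ge\tfrac14\,\sigma(\{i\},S\setminus X)\ge\frac14\cdot\frac{n'/8}{4n'}=\frac1{128}>0.007.$$
So a successful algorithm recovers $\{R,\overline R\}$. On input $F_0$ it does so with probability at most $2^{1-n'}$. By property 3,
$$\tfrac23\le0.01+2e^{-n'/8}+2^{1-n'}+Q^2e^{-2n'/H^2}.$$
When $c$ is small, $n'/H^2$ is large. Then $Q\ge\frac12e^{n'/H^2}\ge2^{c(n-k)/\alpha^2}$. ∎

Every bipartition has a part of size at least $n/2$. So property 2 and Claim 4(a) give $\delta_2(F_0)\ge1/64$ with probability at least $0.99$. Taking $H=\lceil 6/\delta\rceil$ yields a lower bound for tolerant testing.

**Corollary 6.** *For $0<\delta<1/64$, distinguishing $\delta_2(F)\le\delta$ from $\delta_2(F)\ge1/64$ under the max norm requires $\Omega(2^{c\delta^2n})$ queries.*

### 4.1 Proof of Proposition 5

For a finite metric space $M$ with integer distances, let $\mathrm{Lip}(M)$ be the set of functions $f\colon M\to\{0,\dots,H\}$ with $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The next claim is proved in Section 4.2.

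**Claim 7.** *Fix $N$ and $H$, and put $\theta=\frac12(H+1)^{-N}$ and $\tau=\frac12\theta^{N(N+1)^H}$. To every metric space $M$ with integer distances and at most $N$ points one can assign a distribution $\mu_M$ on $\mathrm{Lip}(M)$ so that:*

*(a) every $f\in\mathrm{Lip}(M)$ has probability at least $\tau$;*

*(b) if $M'$ is a subspace of $M$ and $f\sim\mu_M$, then $f|_{M'}\sim\mu_{M'}$.*

**The metrics.** For $x,y\in\{0,1\}^n$ and a side $S$, put
$$\rho(x,y)=\frac H{2n}\,|\{i:x_i\ne y_i\}|,\qquad\rho_S(x,y)=\frac Hn\,|\{i\in S:x_i\ne y_i\}|.$$
Both are at most $H$. Call the pair $x,y$ *balanced* if $|\rho_R(x,y)-\rho(x,y)|\le1$. Since $\rho_R+\rho_{\overline R}=2\rho$, this condition is the same for both sides.

For random $R$, the difference $\rho_R(x,y)-\rho(x,y)$ is $H/(2n)$ times a sum of at most $n$ independent signs. By Hoeffding's inequality,
$$\Pr_R[x,y\text{ is not balanced}]\le2e^{-2n/H^2}.\tag{1}$$

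For $x\ne y$ define
$$d_0(x,y)=4+\lceil\rho(x,y)\rceil,\qquad d_S(x,y)=\begin{cases}d_0(x,y)&\text{if }x,y\text{ is balanced},\\4+\lceil\rho_S(x,y)\rceil&\text{otherwise.}\end{cases}$$
Both are zero on the diagonal. In either case of the definition,
$$\rho_S(x,y)+3\le d_S(x,y)\le\rho_S(x,y)+6\qquad(x\ne y).\tag{2}$$
For distinct $x,y,z$, it follows that
$$d_S(x,z)\le\rho_S(x,y)+\rho_S(y,z)+6\le d_S(x,y)+d_S(y,z).$$
So $d_S$ is a metric, and similarly so is $d_0$. Call the resulting spaces $M_S$ and $M_0$.

**The functions.** Use Claim 7 with $N=2^n$, and let $m_0=\lceil\tau^{-1}\ln(100n(H+1)^N)\rceil$. For $i\in[n]$ and $j\in[m_0]$, draw $f_{ij}\sim\mu_{M_{R(i)}}$ independently, and set
$$F_R(x)_{ij}=x_i\,f_{ij}(x)/H.$$
Define $F_0$ in the same way, with every $f_{ij}\sim\mu_{M_0}$. The dimension is $m=nm_0\le2^{2^{O(nH)}}$.

**Property 1.** Let $\tilde x$ be $x$ with its coordinates outside $R(i)$ set to zero. By (2), $|f_{ij}(x)-f_{ij}(\tilde x)|\le6$. So coordinate $(i,j)$ of $F_R$ is everywhere within $6/H$ of $x_if_{ij}(\tilde x)/H$, which depends only on the side $R(i)$. Grouping the coordinates by side gives the decomposition.

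**Property 2.** By Claim 7(a) and a union bound, the following holds with probability at least $0.99$: for each $i$, every member of $\mathrm{Lip}(M_{R(i)})$ occurs among the $f_{ij}$. Assume this, and let $S=R(i)$.

Condition on the event $x_i\ne x'_i$, which has probability $1/2$. Two of the four arguments in $D_F(\{i\},Y)$ have $i$-th coordinate $1$. Call them $y$ and $z$. Coordinate $(i,j)$ of $D_F(\{i\},Y)$ is then $\pm(f_{ij}(y)-f_{ij}(z))/H$. For some $j$ we have $f_{ij}=\min\{H,d_S(y,\cdot)\}$, so
$$|D_F(\{i\},Y)|\ge\rho_S(y,z)/H.\tag{3}$$
The points $y$ and $z$ differ in each coordinate of $Y$ with probability $1/2$. The right side of (3) therefore has conditional mean $|Y\cap S|/(2n)$, which gives the bound. For $F_0$, replace $\rho_S$ by $\rho$.

**Property 3.** Fix $R$, and fix a transcript in which all pairs of queries are balanced. The metrics $d_R$, $d_{\overline R}$ and $d_0$ coincide on the set of queries. By Claim 7(b), $F_R$ and $F_0$ have the same law on this set, so the transcript is equally likely under both.

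The statistical distance is therefore at most the probability that the run on $F_0$ contains an unbalanced pair. That run is independent of $R$. By (1), this probability is at most $\binom Q2\cdot2e^{-2n/H^2}$. ∎

### 4.2 Consistent random Lipschitz functions

It remains to prove Claim 7. Call $(x,f(x))$ a *peak* of $f\in\mathrm{Lip}(M)$ if $f(x)>0$ and $f(x)>f(y)-d(x,y)$ for all $y\ne x$. Define
$$\Phi(f)=\sum_{(x,h)\text{ a peak of }f}(N+1)^h.$$

**Claim 8.** *If $f,g\in\mathrm{Lip}(M)$, $f\le g$ pointwise and $f\ne g$, then $\Phi(g)\ge\Phi(f)+1$.*

*Proof.* We first show that whenever $f(z)>0$, some peak $(x,f(x))$ satisfies $f(z)=f(x)-d(x,z)$. Among the points $x$ satisfying this equation, which include $z$, choose one with $f(x)$ largest. If it were not a peak, then $f(x)=f(y)-d(x,y)$ for some $y\ne x$. By the triangle inequality and the Lipschitz condition, $y$ would satisfy the equation too. Since $f(y)>f(x)$, this is impossible.

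Thus a function is determined by its peaks, so the peak sets of $f$ and $g$ differ. Let $h$ be the greatest height in their symmetric difference.

Suppose $(x,h)$ is a peak of $f$ but not of $g$. There is a peak $(y,g(y))$ of $g$ with $g(y)-d(x,y)=g(x)\ge h$. It is not $(x,h)$, so $g(y)>h$. By the choice of $h$, it is also a peak of $f$. Hence $y\ne x$ and $f(y)-d(x,y)\ge f(x)$. This contradicts $(x,h)$ being a peak of $f$.

So at height $h$ the symmetric difference contains only peaks of $g$. Since $f$ has at most $N$ peaks, $\Phi(g)-\Phi(f)\ge(N+1)^h-N(N+1)^{h-1}\ge1$. ∎

*Proof of Claim 7.* Define $\mu_M$ by downward recursion in the pointwise order, so that
$$\sum_{g\ge f}\mu_M(g)=\theta^{\Phi(f)}\qquad\text{for all }f\in\mathrm{Lip}(M).\tag{4}$$
These equations have a unique solution. We show by downward induction that $\frac12\theta^{\Phi(f)}\le\mu_M(f)\le\theta^{\Phi(f)}$. By the inductive hypothesis and Claim 8, the terms of (4) with $g\ne f$ are nonnegative and sum to at most
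$$(H+1)^N\theta^{\Phi(f)+1}=\tfrac12\theta^{\Phi(f)}.$$
This gives both bounds. Taking $f=0$ in (4) shows that the total mass is $1$. Since $\Phi\le N(N+1)^H$, part (a) follows.

For (b), take $f'\in\mathrm{Lip}(M')$ and let
$$f(z)=\max\Big\{0,\ \max_{y\in M'}\big(f'(y)-d(y,z)\big)\Big\}$$
be its least extension in $\mathrm{Lip}(M)$. For $g\in\mathrm{Lip}(M)$, we have $g|_{M'}\ge f'$ if and only if $g\ge f$.

We check that $f$ and $f'$ have the same peaks. By the formula, no point outside $M'$ carries a peak of $f$. A peak of $f$ inside $M'$ is clearly a peak of $f'$. Conversely, suppose $x\in M'$ and $0<f(x)=f(z)-d(x,z)$ for some $z\ne x$ in $M$. Write $f(z)=f'(y)-d(y,z)$ with $y\in M'$. Then $f'(y)>f'(x)$ and $f'(x)\le f'(y)-d(x,y)$, so $x$ does not carry a peak of $f'$.

Hence $\Pr_{g\sim\mu_M}[g|_{M'}\ge f']=\theta^{\Phi(f')}$. These are the equations (4) for $M'$, and their unique solution is $\mu_{M'}$. ∎

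## 5 Near-optimal partitioning over general groups

In this section we prove Theorem 2. Draw $O(n/\varepsilon^2)$ pairs $(x,x')$ once, and let $\hat\sigma$ be the empirical score. By Hoeffding's inequality, with probability at least $0.9$ we have $|\hat\sigma-\sigma|\le\varepsilon$ on all $3^n$ disjoint pairs $(X,Y)$. We assume this from now on.

Fix an optimal partition $\mathcal P^*$. The algorithm has a parameter $\lambda\ge\varepsilon$, which we call *valid* if $\lambda\ge4\delta_k(F)+2\varepsilon$. Say that a function $h\colon2^W\to[0,4]$ is *determined by $R$* if
$$|h(T)-h(T')|\le\lambda\qquad\text{whenever }T\cap R=T'\cap R.$$

The algorithm maintains a partition $B$ of the variables into *blocks*. For $v\in B$ and $T\subseteq B\setminus\{v\}$, let $h_v(T)=\hat\sigma(v,\bigcup T)$. Suppose $\lambda$ is valid and $B$ refines $\mathcal P^*$. Then by Claim 4(a), $h_v$ is determined by the set of blocks in the same part as $v$.

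A *scale* is a number $r=16^It\le16\max\{n,t\}$, where $I\ge0$ is an integer. Put $a=1/(4\lceil\log t\rceil)$. The procedure Spread used below is given by Claim 10.

> **Algorithm 1: Partitioning by certified merges**
>
> 1. Let $B$ consist of the $n$ singletons.
> 2. Run Spread$(h_v,r)$ for every $v\in B$ and every scale $r$. For each output $(P,\eta)$, impose on $\chi\colon B\to[0,1]$ the constraint
> $$\sum_jP(j)\,|\chi(j)-\chi(v)|\le\eta.\tag{5}$$
> 3. For each pair of distinct blocks $u,u'$, use linear programming to check whether some feasible $\chi$ *separates* them, meaning $\chi(u)=1$ and $\chi(u')=0$. If some pair cannot be separated, merge it, discard the constraints and return to step 2.
> 4. Abort if $|B|<k$. Otherwise output the $k-1$ blocks $X_1,\dots,X_{k-1}$ with the smallest values of $\hat\sigma(v,\overline v)$, together with the union $X_k$ of the other blocks.

The constraints are invariant under $\chi\mapsto1-\chi$, so the order of $u$ and $u'$ does not matter. Below, "with high probability" means that the failure probability can be reduced to any $\gamma$ at the cost of a factor $O(\log(1/\gamma))$ in time.

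**Proposition 9.** *Algorithm 1 runs in time $2^{O(t)}\mathrm{poly}(n/\varepsilon)$. If $\lambda$ is valid, then with high probability it outputs a partition with*
$$\sum_{i<k}\hat\sigma(X_i,\overline{X_i})=O\big(\lambda(\sqrt{nk/t}+k)\log^2t\big).$$

*Proof of Theorem 2.* Run Algorithm 1 for every $\lambda=2^j\varepsilon\le12$ with $j\ge0$. Keep the output that minimizes the sum in Proposition 9. Since $\delta_k(F)\le1$, one of these values of $\lambda$ is valid and at most $8\delta_k(F)+4\varepsilon$. By Claim 4(b), the chosen partition costs at most four times its sum, plus $4k\varepsilon$. ∎

The argument uses only Claim 4 and the accuracy of $\hat\sigma$. It therefore also applies to the error metric $(\mathbb E|F|^p)^{1/p}$ for any fixed $p\ge1$.

### 5.1 Proof of Proposition 9

We use two claims, whose proofs are deferred. The first produces distributions that rarely leave a part, with a smaller error when they are less spread out. The second shows that such distributions force a merge.

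**Claim 10.** *There are a constant $K$ and a procedure Spread$(h,r)$ with the following behavior. Given $h\colon2^W\to[0,4]$ with $|W|\le n$ and a scale $r$, it runs in time $2^{O(t)}\mathrm{poly}(n/\varepsilon)$. It either aborts, or outputs a distribution $P$ on $W$ and a number*
$$\eta\le\min\{\tfrac12,\ 2^{-12}a\,(2r\|P\|_\infty)^{-a}\}.$$
*If $h$ is determined by $R$, then with high probability:*

*(a) any output satisfies $P(W\setminus R)\le\eta$;*

*(b) it does not abort if $|W\cap R|\le r$ and $|h(W)-h(\emptyset)|\ge K\lambda\sqrt{r/t}\,\log^2t$.*

**Claim 11.** *Let $2\le|R|\le r$. For each $v\in R$, let $P_v$ be a distribution on $R\setminus\{v\}$ and let $0\le\eta_v\le2^{-11}a\,(r\|P_v\|_\infty)^{-a}$. Then some two distinct elements of $R$ are not separated by any $\chi\colon R\to[0,1]$ that satisfies (5) for every triple $(v,P_v,\eta_v)$.*

*Proof of Proposition 9.* There are at most $n-1$ merges, which gives the running time. Let $\lambda$ be valid, and assume that every call to Spread meets its guarantee.

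If $B$ refines $\mathcal P^*$, then by Claim 10(a) the indicator of each part of $\mathcal P^*$ is feasible. So blocks in different parts are never merged. By induction, $B$ always refines $\mathcal P^*$. In particular, step 4 does not abort.

Consider the last execution of step 2. Let $R$ be the set of blocks in the $j$-th part of $\mathcal P^*$, and let $n_j$ be the number of variables in that part. Let $r$ be the least scale that is at least $n_j$, so $r\le\max\{t,16n_j\}$. We claim that some $v\in R$ has
$$\hat\sigma(v,\overline v)<K\lambda\sqrt{r/t}\,\log^2t.$$

Suppose not. Since $h_v(\emptyset)=0$, Spread$(h_v,r)$ outputs a pair $(P,\eta)$ for every $v\in R$, and $P(R\setminus\{v\})\ge1/2$. Let $P_v$ be $P$ conditioned on $R\setminus\{v\}$, and let $\eta_v=2\eta$. Since $\|P_v\|_\infty\le2\|P\|_\infty$, these meet the hypothesis of Claim 11. Every feasible $\chi$ restricts to a function on $R$ that satisfies the new constraints. Hence some pair cannot be separated, and step 3 would have merged a pair. This is a contradiction.

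We have found $k$ distinct blocks whose scores sum to at most
$$K\lambda\log^2t\sum_j\big(1+4\sqrt{n_j/t}\big)\le K\lambda\log^2t\,\big(k+4\sqrt{nk/t}\big),$$
by Cauchy–Schwarz. The blocks chosen in step 4 do at least as well. ∎

### 5.2 Forcing a merge

*Proof of Claim 11.* Suppose every pair can be separated. We construct measures that are ever more spread out, until they no longer fit inside $R$.

Let $q=1/(1+a)$ and $\kappa=q(1-q)/2$. Then $q\ge4/5$ and $a/4\le\kappa\le1/8$. For a nonnegative measure $\mu$ on $R$, put
$$U(\mu)=\Big(\frac1r\sum_j(r\mu(j))^q\Big)^{1/q},\qquad\mathrm{err}_v(\mu)=\max_{\chi\text{ feasible}}\sum_j\mu(j)\,|\chi(j)-\chi(v)|.$$
Both quantities scale linearly with $\mu$, and $U^q$ is concave. By the power mean inequality, $U(\mu)\le\|\mu\|_1$. Also $U(P_v)^q\ge(r\|P_v\|_\infty)^{q-1}$, that is, $U(P_v)\ge(r\|P_v\|_\infty)^{-a}$. So
$$\mathrm{err}_v(P_v)\le\eta_v\le2^{-11}a\,U(P_v).\tag{6}$$

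Separability has two consequences. First, separating $u$ from $v$ gives $P_v(u)\le\eta_v\le1/2$. Second, separating $u$ from $u'\ne u$ gives
$$\|\min(\mu,\mu')\|_1\le\mathrm{err}_u(\mu)+\mathrm{err}_{u'}(\mu').\tag{7}$$

We also use the following inequality for $x,y\ge0$:
$$\frac{x^q+y^q}2\le(1-\kappa)\Big(\frac{x+y}2\Big)^q+2\kappa\min(x,y)^q.\tag{8}$$
To prove it, rescale so that $\{x,y\}=\{1+s,1-s\}$ with $0\le s\le1$. The coefficients $\binom q{2i}$ are negative for $i\ge1$, so the left side is at most $1-\kappa s^2$. Now use $s^2\ge1-2(1-s)\ge1-2(1-s)^q$.

Call $\beta>0$ *attainable* if every $v\in R$ has a measure $\mu_v$ with
$$\|\mu_v\|_1\le1,\qquad U(\mu_v)=\beta,\qquad\mathrm{err}_v(\mu_v)\le\beta/32.$$
By (6), a multiple of $P_v$ serves as $\mu_v$ whenever $U(P_v)\ge\beta$. So all small $\beta$ are attainable. We show that if $\beta$ is attainable, then so is $\beta'=(1+\kappa/4)\beta$. This is a contradiction, because attainable values are at most $1$.

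We need only treat those $v$ with $U(P_v)<\beta'$. For them, (6) gives $\eta_v\le\kappa\beta/128$. Let $\nu=\sum_uP_v(u)\mu_u$. Then $\|\nu\|_1\le1$, and by the triangle inequality
$$\mathrm{err}_v(\nu)\le\beta/32+\eta_v\le\beta'/32.$$

For $u\ne u'$, inequality (7) gives $U(\min(\mu_u,\mu_{u'}))^q\le(\beta/16)^q\le\beta^q/4$. Summing (8) over $R$ then gives
$$U\Big(\frac{\mu_u+\mu_{u'}}2\Big)^q\ge\frac{1-\kappa/2}{1-\kappa}\,\beta^q\ge(1+\kappa/2)\beta^q.$$
For $u=u'$ the left side equals $\beta^q$. Two independent samples $u,u'\sim P_v$ differ with probability at least $1/2$, and $\nu=\mathbb E[(\mu_u+\mu_{u'})/2]$. By concavity, $U(\nu)^q\ge(1+\kappa/4)\beta^q$, so $U(\nu)\ge\beta'$. Scaling $\nu$ down gives the required measure. ∎

### 5.3 Locating a part

To prove Claim 10, we first find a distribution with small error but no guarantee on its spread.

**Claim 12.** *There are a constant $K_0$ and a procedure Locate$(h,w,\eta)$, for $h\colon2^W\to[0,4]$, $w\ge t$ and $0<\eta\le1/2$, that runs in time $2^{O(t)}\mathrm{poly}(|W|,w,1/\eta,1/\varepsilon)$. It either aborts or outputs a distribution $P$ on $W$. If $h$ is determined by $R$, then with high probability:*

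*(a) any output satisfies $P(W\setminus R)\le\eta$;*

*(b) it does not abort if $|W\cap R|\le w$ and $|h(W)-h(\emptyset)|\ge K_0\lambda\sqrt{w/t}\,(\log t)/\eta$.*

*Proof.* We may assume $R\subseteq W=\{1,\dots,|W|\}$. Let $\ell=\lfloor h/\lambda\rfloor$. Then $|\ell(T)-\ell(T')|\le1$ whenever $T\cap R=T'\cap R$.

Let $\pi_p$ be the distribution of a subset of $W$ that contains each element independently with probability $p$. Put $s=\lceil2\sqrt{w/t}\rceil$, $\phi=\pi/(2s)$, and $p_i=\sin^2(i\phi)$ for $0\le i\le s$.

A *candidate* consists of a value $p\in\{p_0,\dots,p_s\}$, a sign, and an integer $j$ with $|j|\le4/\lambda+1$. It defines
$$A=\{T:\pm\ell(T)\ge j\},\qquad A^+=\{T:\pm\ell(T)\ge j-1\},$$
and the numbers $L=-\ln\pi_p(A)$ and $L^+=-\ln\pi_p(A^+)$. Call the candidate

- *good* if $\ln2\le L\le3t$ and $L^+\ge(1-\eta/4)L$;
- *fair* if $1/2\le L\le4t$ and $L^+\ge(1-\eta/2)L$.

For a fair candidate, let $\nu$ be $\pi_p$ conditioned on $A$. For $S\subseteq W$, let $\mathrm{KL}(S)$ be the relative entropy, in nats, of the law of $T\cap S$ under $\nu$ with respect to its law under $\pi_p$. This function is monotone, with $\mathrm{KL}(\emptyset)=0$ and $\mathrm{KL}(W)=L$. Hence
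$$P^*(i)=\big(\mathrm{KL}([i])-\mathrm{KL}([i-1])\big)/L$$
is a distribution on $W$.

Locate applies to each candidate a sampling test that accepts all good candidates and only fair ones. It aborts if no candidate is accepted. Otherwise it picks an accepted candidate and outputs a distribution within $\ell_1$ distance $\eta/2$ of its $P^*$. Claim 13 in the appendix implements both steps.

(a) The function $\mathrm{KL}$ is a modular function minus a Shannon entropy, so it is supermodular. Therefore
$$L\cdot P^*(R)\ge\sum_{i\in R}\big(\mathrm{KL}([i]\cap R)-\mathrm{KL}([i-1]\cap R)\big)=\mathrm{KL}(R).$$
Consider the event that $T$ agrees on $R$ with some member of $A$. It depends only on $T\cap R$, has probability $1$ under $\nu$, and is contained in $A^+$. So $\mathrm{KL}(R)\ge L^+$. It follows that $P^*(R)\ge1-\eta/2$, which proves (a).

(b) We show that a good candidate exists. Let $J=\lceil(4/\eta)\ln(5t)\rceil$. For large $K_0$, the hypothesis gives $|\ell(W)-\ell(\emptyset)|\ge s(2J+2)$. Choose an integer median of $\ell$ under each $\pi_{p_i}$. The first median is $\ell(\emptyset)$ and the last is $\ell(W)$. So there are adjacent grid values $p,p'$, in some order, whose medians satisfy $j'\ge j+2J+2$.

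Let $E$ be the event that $T$ agrees on $R$ with some $T'$ having $\ell(T')\ge j+J+2$. On $E$ we have $\ell\ge j+J+1$. Off $E$ we have $\ell\le j+J+1\le j'-J-1$.

The laws of $T\cap R$ under $\pi_p$ and $\pi_{p'}$ have Bhattacharyya coefficient
$$\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)^{|R|}=(\cos\phi)^{|R|}\ge e^{-w\phi^2}\ge e^{-t},$$
where we used $\phi\le\frac\pi4\sqrt{t/w}\le\frac\pi4$. By Cauchy–Schwarz, this coefficient is at most $\sqrt{\pi_p(E)}+\sqrt{\pi_{p'}(\overline E)}$. So one of the two probabilities is at least $e^{-2t}/4\ge e^{-3t}$.

Replacing $(\ell,p,j)$ by $(-\ell,p',-j')$ if necessary, we have $\pi_p(\ell\ge j+J+1)\ge e^{-3t}$. Let $L_i=-\ln\pi_p(\ell\ge j+1+i)$. Since $j$ is a median,
$$\ln2\le L_0\le\dots\le L_J\le3t.$$
If $L_{i-1}<(1-\eta/4)L_i$ for all $1\le i\le J$, then $L_0<3te^{-\eta J/4}\le0.6<\ln2$, which is false. So some $i$ has $L_{i-1}\ge(1-\eta/4)L_i$, and the threshold $j+1+i$ gives a good candidate. ∎

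To spread the distribution, we call Locate repeatedly while excluding the elements that already have large mass. If those elements account for half the growth of $h$, we recurse on them instead.

*Proof of Claim 10.* Write $r=16^It$, and put
$$w_i=16^{-i}r,\qquad\eta_i=2^{-14-i}a,\qquad D_i=2^{-i}K\lambda\sqrt{r/t}\,\log^2t.$$
For a large enough constant $K$, and all $i$,
$$D_{i+1}\ge K_0\lambda\sqrt{w_i/t}\,(\log t)/\eta_i.\tag{9}$$

The procedure runs in stages $i=0,\dots,I$. It holds disjoint sets $Y,Z\subseteq W$, initially $Y=W$ and $Z=\emptyset$. It aborts if any call to Locate aborts.

A stage $i<I$ has up to $w_{i+1}$ rounds. At the start of a round, let $\Gamma\subseteq Y$ be the set of elements whose total mass is at least $1$ in the distributions found so far in this stage. Thus $|\Gamma|\le w_{i+1}$.

- If $|h(Z\cup\Gamma)-h(Z)|\ge D_{i+1}$, replace $Y$ by $\Gamma$ and move to stage $i+1$.
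- Otherwise, call Locate with parameters $w_i,\eta_i$ on the function $T\mapsto h(Z\cup\Gamma\cup T)$ for $T\subseteq Y\setminus\Gamma$.

If all the rounds are completed, output the average $P$ of their distributions, with $\eta=\eta_i$. No element accumulates mass above $2$, so $\|P\|_\infty\le2/w_{i+1}$.

In stage $I$, call Locate once with parameters $w_I,\eta_I$ on $T\mapsto h(Z\cup T)$ for $T\subseteq Y$. Output the result, with $\eta=\eta_I$.

An output from stage $i$ satisfies $2r\|P\|_\infty\le\max\{64,2t\}\cdot16^i$. By the choice of $a$, this gives $(2r\|P\|_\infty)^a\le2^{i+2}$, which is the required bound on $\eta$. Every function passed to Locate is determined by $R$, so (a) follows from Claim 12(a).

Under the hypothesis of (b), stage $i$ begins with $|Y\cap R|\le w_i$ and $|h(Z\cup Y)-h(Z)|\ge D_i$. This holds initially, and the rule for changing stages preserves it. By the triangle inequality, every function passed to Locate in stage $i$ changes by at least $D_{i+1}$ between the empty set and the full set. By (9) and Claim 12(b), no call aborts. ∎

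## 6 Hardness of partitioning with a norm oracle

In this section we prove Theorem 3. For every $l$ there are vectors $g_x\in\mathbb Z_2^{ln}$, indexed by $x\in\{0,1\}^n$, any $l$ of which are linearly independent. They can be chosen greedily, because at most $2^{(l-1)n}$ vectors are excluded at each step. For $C\subseteq\{0,1\}^n$, write $g(C)=\sum_{x\in C}g_x$. In both parts the norm is random, so we may assume the algorithm is deterministic.

*Proof of Theorem 3, part 1.* As in the proof of Theorem 1, we use $n'=n-k+2$ active variables and a random set $R$ of them. Let $H=\lceil2000\alpha\rceil$, and use the metrics of Section 4.1 on $\{0,1\}^{n'}$. Take $l=2H$ and $F(x)=g_x$.

Let $m_i(C)$ be the least total $d_{R(i)}$-length of a perfect matching of $C$ in which matched points agree in coordinate $i$. Set $m_i(C)=\infty$ if there is no such matching. Define
$$|\zeta|=\min\Big\{1,\ \min_{C:\,g(C)=\zeta}\ \max_i\ m_i(C)/H\Big\}.$$
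The union of matchings of $C$ and $C'$ consists of cycles and of paths whose endpoints form $C\triangle C'$. Shortcutting the paths gives $m_i(C\triangle C')\le m_i(C)+m_i(C')$, so this is a norm. Since $m_i(C)\ge|C|$, only sets of size at most $H$ matter. Each $\zeta$ has at most one representation of that size, and the representation does not depend on $R$.

We verify the analogues of the three properties in Proposition 5.

1. For each $i$, the four arguments of $D_F(R,\overline R)$ form two pairs that agree on $R(i)$. By (2) and Claim 4(b), $\delta(R,\overline R)\le12/H$.
2. Suppose $x_i\ne x_i'$, and let $y,z$ be as in (3). If $y\ne z$, the four arguments of $D_F(\{i\},Y)$ are distinct, and the matching in $m_i$ must pair $y$ with $z$. So (3) holds, and property 2 follows as before.
3. Run the algorithm on the norm defined with $d_0$ in place of every $d_{R(i)}$. Each answer depends on at most $\binom H2$ distances. By (1), the true run is identical except with probability $QH^2e^{-2n'/H^2}$, where $Q$ is the number of evaluations.

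Since $\alpha(12/H+\varepsilon)\le0.007$, the proof of Theorem 1 now gives $Q\ge e^{2n'/H^2}/(2H^2)$. This is at least $2^{cn/\alpha^2}$ when $\alpha\le c\sqrt{n/\log n}$. ∎

*Proof of Theorem 3, part 2.* Here $k\ge1/c$ is large. Take $l=k$ and prepend $x$ to $g_x$. Then $g_x\in\mathbb Z_2^b$ with $b=(k+1)n$, and a linear projection satisfies $\mathrm{pr}(g_x)=x$.

Let $S$ be a random set of $n-k+1$ variables, and write $x_S$ for $x$ with its other coordinates set to zero. Let $\Lambda\colon\mathbb Z_2^{n+b}\to\mathbb Z_2^{2n+b}$ be a uniformly random injective linear map. Set $G=\mathbb Z_2^b\times\mathbb Z_2^{2n+b}$ and $F(x)=(g_x,0)$. Let $|\zeta|$ be the minimum of $1$ and of $(|C|+|C'|)/k$ over all representations
$$\zeta=\sum_{y\in C}\big(g_y,\Lambda(y,g_{y_S})\big)+\big(g(C'),0\big)\qquad\text{with }\sum_{y\in C'}y=0.\tag{10}$$
Representations add by symmetric difference, so this is a norm.

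The function $x\mapsto(0,\Lambda(x,g_{x_S}))$ decomposes along $S$ and the $k-1$ remaining singletons. It is everywhere within $1/k$ of $F$. Hence $\delta_k(F)\le1/k$, and a successful output costs at most $c+0.001<1/200$.

We next show that the algorithm learns nothing about $S$. If the second component of $\zeta$ is zero, then (10) forces $\sum_{y\in C}y=0$. We may then replace $(C,C')$ by $(\emptyset,C\triangle C')$, so $|\zeta|$ does not depend on $S$ or $\Lambda$. If the second component is a fixed nonzero vector, it lies in the image of $\Lambda$ with probability at most $2^{-n}$, and otherwise $|\zeta|=1$. Thus, except with probability $Q2^{-n}$, the algorithm outputs a fixed partition $\mathcal P$.

Choose one variable from each part of $\mathcal P$, and let $I$ be the set of chosen variables that lie in $S$. By Hoeffding's inequality, $|I|\ge k/4$ except with probability $e^{-k/8}$. We show that $|I|\ge k/4$ implies $\delta(\mathcal P)\ge1/200$. This gives $2/3\le Q2^{-n}+e^{-k/8}$ and finishes the proof.

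Suppose $L$ decomposes along $\mathcal P$ and $\|F-L\|<1/200$. Fix the variables outside $I$ so that the average error stays below $1/200$. On the resulting subcube $L$ is affine over $\mathbb Z_2$, because each part has at most one free variable. Call a point of the subcube *accurate* if its error is at most $1/100$. More than half the points are accurate.

Let $L_1$ be the first component of $L$. To obtain $L_2$, apply a linear left inverse of $\Lambda$ to the second component and keep the last $b$ coordinates. Put $w=k/100$. At an accurate point $x$, (10) gives sets with $|C|+|C'|\le w$ and
$$L_1(x)=g_x+g(C)+g(C'),\qquad L_2(x)=\sum_{y\in C}g_{y_S}.$$
Therefore $\mathrm{pr}(L_1(x))_S+\mathrm{pr}(L_2(x))=x_S$. This identity between affine maps holds on more than half the subcube, so it holds on all of it. Since $I\subseteq S$, the ranks of the linear parts of $L_1$ and $L_2$ sum to at least $|I|\ge k/4$.

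On the other hand, every direction in the subcube is the difference of two accurate points. So every vector in the image of either linear part equals $g(C'')$ for a set $C''$ of size at most $2w+2$. Since $3(2w+2)\le k$, this set is unique and depends linearly on the vector. Each image is thus isomorphic to a binary linear code whose words all have weight at most $2w+2$. A code of dimension $d$ contains a word of weight at least $d$, so each rank is at most $2w+2$. We obtain $k/4\le k/25+4$, which is false for large $k$. ∎

## A Sampling estimates

We use the notation from the proof of Claim 12.

**Claim 13.** *In time $2^{O(t)}\mathrm{poly}(|W|/\eta)$, with high probability, one can (a) run a test that accepts a candidate if it is good and only if it is fair, and (b) approximate the distribution $P^*$ of a fair candidate within $\ell_1$ distance $\eta/2$.*

*Proof.* (a) Estimate $\pi_p(A)$ and $\pi_p(A^+)$ within $\xi=\eta e^{-4t}/100$ by sampling. Accept if some pair of numbers within $\xi$ of the estimates satisfies the definition of a good candidate. Every good candidate is then accepted.

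For an accepted candidate, the true probabilities are within $2\xi$ of such a pair. So there is $\tilde L\in[\ln2,3t]$ with
$$|L-\tilde L|\le\eta/100\qquad\text{and}\qquad L^+\ge(1-\eta/4)\tilde L-\eta/100.$$
These inequalities imply that the candidate is fair.

(b) Let $\psi(z)=z\ln z$, and let $z_S=\pi_p(A\mid T\cap S)$, a random variable under $T\sim\pi_p$. Then
$$\mathrm{KL}(S)=L+\mathbb E[\psi(z_S)]/\pi_p(A).$$
Since $\int_0^1\psi'(z)^2\,dz=1$, Cauchy–Schwarz gives $|\psi(z)-\psi(z')|\le\sqrt{|z-z'|}$ on $[0,1]$.

Sample $T\cap S$, and estimate $z_S$ from $u$ random completions. Applying $\psi$ to the estimate gives a bounded estimator of $\mathbb E[\psi(z_S)]$ with bias at most $u^{-1/4}$. Because $\pi_p(A)\ge e^{-4t}$ and $L\ge1/2$, a total of $2^{O(t)}\mathrm{poly}(|W|/\eta)$ samples determines every $P^*(i)$ within $\eta/(8|W|)$. Replace negative estimates by zero and normalize. The result is within $\ell_1$ distance $\eta/4$ of $P^*$. ∎
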